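# Networks of Hebbian networks: a sharp load exponent for fast disentanglement at zero field

Claude

*Autonomous unpublished manuscript*

**Abstract.** An assembly of $L$ repelling Hopfield layers can split a majority mixture of $L$ stored patterns into its components, in a time observed to be logarithmic in the layer size $N$. Its stationary theory treats all loads $K=o(N)$ alike. We prove that its dynamics does not. We consider random patterns, parallel updates, fixed parameters for which the mixture is unstable (one critical curve is excluded), and $K=N^{\alpha+o(1)}$ with $\alpha<1$. We find an explicit exponent $\alpha_c$. Below it, the network leaves the mixture exactly as it does when $K=L$. Above it, the patterns absent from the input take over first, and at zero external field no layer retrieves any pattern for polynomially many steps. For an explicit three-layer network at zero field we prove that logarithmic-time disentanglement has probability bounded away from zero below $\alpha_c\approx0.277$, and vanishing probability above it.

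## 1 Introduction

An associative memory holds many patterns and uses few of them at a time. The others, which we call *idle*, are normally harmless while the number $K$ of patterns is small compared with the number $N$ of neurons. For instance, the limiting free energy of the Hopfield model is the same for all $K=o(N)$ [2]. We show that this rule fails for pattern disentanglement.

Agliari, Alessandrelli, Barra, Centonze and Ricci-Tersenghi [1] coupled $L$ Hopfield layers by repulsive Hebbian interactions and started every layer in the same mixture of $L$ patterns. They found that the layers can spontaneously retrieve one component each. Their working region is computed at $\lim K/N=0$, their Hessian analysis is made at zero field, and their simulations with parallel updates show a convergence time of order $\log N$. How many patterns can be stored before this picture breaks down?

Later work reports numerically that performance degrades with the load [5, 6], and introduces dense interactions in order to reach $K$ proportional to $N$ [6]. For a single network, the stability of mixtures goes back to [3], and mixed states are studied rigorously in [4]. We know of no earlier load threshold for the dynamics of [1].

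The threshold comes from a race. Differences between the components start at size $N^{-1/2}$ and grow by a factor $\theta$ per step. The overlaps with the idle patterns grow by a factor $\chi\le\theta$, but together they start at size $(K/N)^{1/2}$. If $\chi>1$, the winner changes at
$$K=N^{\alpha_c},\qquad \alpha_c=1-\frac{\log\chi}{\log\theta}.$$
We prove this for the microscopic dynamics, for every $\alpha<1$ other than $\alpha_c$. We then follow the nonlinear evolution after the idle patterns win. At zero field it drives every magnetization to zero and keeps it there for polynomially many steps. We do not determine what happens afterwards.

In fixed dimension, noisy escape along the most unstable direction is classical [7, 8], and we use that scheme below the threshold. Two further ingredients are needed. First, the component differences must be tracked at scale $N^{-1/2}$, far below the uniform error of the mean-field approximation. We do this by a change of measure on trajectories, a device familiar from spin-glass dynamics [9]. Second, we must exclude states in which the mixture coexists with the idle patterns. This follows from a monotonicity inequality for sums of an odd number of signs.

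Section 2 defines the model, Section 3 states the theorems, Section 4 applies them, and Section 5 concludes. The theorems are proved in Appendices A–D.

## 2 Definitions

Fix an odd $L\ge3$, an inverse temperature $\beta>0$, a coupling $0<\lambda<1/(L-1)$ and a field $H\ge0$. The patterns $\xi^1,\dots,\xi^K\in\{\pm1\}^N$, with $K\ge L$, have independent uniform entries. Put
$$\xi_i=(\xi_i^\mu)_{\mu\le K},\qquad S_i=\sum_{\mu\le L}\xi^\mu_i,\qquad h_i=\operatorname{sign}S_i .$$
Layer $a$ has neurons $\sigma^a\in\{\pm1\}^N$ and Mattis magnetizations $m^a=N^{-1}\sum_i\xi_i\sigma_i^a\in\mathbb R^K$. All layers start at $\sigma^a(0)=h$. We use the parallel dynamics of [1, App. E]: given the past, the new spins are independent, with means
$$\tanh\Big(\beta\,\xi_i\cdot\Big(m^a(t)-\lambda\sum_{b\ne a}m^b(t)\Big)+\beta Hh_i\Big).$$

It is convenient to set
$$\hat\beta=\beta(1+\lambda),\qquad \kappa=\frac{\lambda L}{1+\lambda}\in(0,1),\qquad G=I_L-\frac\kappa L\mathbf 1\mathbf 1^{T}.$$
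The invertible matrix $G$ multiplies the average over layers by $1-\kappa$ and leaves deviations from that average unchanged. Let $X$ be the $L\times K$ matrix with rows $x^a=\sum_bG_{ab}m^b$. For a uniform $\xi\in\{\pm1\}^K$ with $S=\sum_{\mu\le L}\xi^\mu$, define
$$f(\xi,x)=\tanh(\hat\beta\,\xi\cdot x+\beta H\operatorname{sign}S),$$
$$\Phi(x)=\mathbb E[\xi f(\xi,x)],\qquad \Phi_N(x)=\frac1N\sum_i\xi_if(\xi_i,x).$$
With these maps acting row by row, the dynamics reads
$$X(t+1)=G\,[\Phi_N(X(t))+\zeta(t)],\tag{1}$$
where $\zeta^a(t)=N^{-1}\sum_i\xi_i\,[\sigma_i^a(t+1)-f(\xi_i,x^a(t))]$ is the thermal noise. The mean-field map is $T=G\Phi$. It preserves the matrices supported on the first $L$ columns, and on them it does not depend on $K$.

We split $\mathbb R^K=\mathbb Re\oplus V\oplus W$, where:

- $e=L^{-1/2}(1,\dots,1,0,\dots,0)$ is the direction of the mixture;
- $V$ consists of the zero-sum vectors on the first $L$ coordinates;
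- $W$ is spanned by the idle coordinates.

We write $P_V,P_W$ for the projections, $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for operator norms. "With high probability" (w.h.p.) refers to patterns and noise together, as $N\to\infty$. Constants $C$ do not depend on $N$ or $K$.

The network is *undecided up to time $\tau$* if, for some $\epsilon>0$, w.h.p.
$$\max_{\mu,\nu\le L}|m^a_\mu(t)-m^a_\nu(t)|+\max_{\mu>L}|m^a_\mu(t)|\le N^{-\epsilon}\quad\text{for all }a\text{ and all }t\le\tau .$$
Since $|\sum_{\mu\le L}m^a_\mu|\le N^{-1}\sum_i|S_i|$, every magnetization is then at most $\mathbb E|S|/L+o(1)\le\frac12+o(1)$ in absolute value. So no pattern is retrieved, with either sign.

## 3 Description of the escape from the mixture

Without fluctuations every layer follows the symmetric orbit $\bar c_te$, where
$$\bar c_0=(1-\kappa)\,\mathbb E|S|/\sqrt L,\qquad \bar c_{t+1}=(1-\kappa)\,e\cdot\Phi(\bar c_te).$$
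This scalar map is increasing, strictly concave on $[0,\infty)$, and bounded by $\bar c_0$. Hence $\bar c_t$ decreases to its largest fixed point $c_*\ge0$. We assume throughout that
$$H>0\quad\text{or}\quad\beta\,(1-(L-1)\lambda)\ne1.\tag{2}$$
The slope at $c_*$ is then less than one, so the convergence is exponential. Let $X_*$ be the matrix with all rows equal to $c_*e$.

With $\phi=\hat\beta c_*|S|/\sqrt L+\beta H$, define the two growth factors
$$\chi=\hat\beta\,\mathbb E\operatorname{sech}^2\phi,\qquad \theta=\hat\beta\,\mathbb E\big[(1-\xi^1\xi^2)\operatorname{sech}^2\phi\big].\tag{3}$$
As for a single network [3], the Jacobian $D\Phi(c_*e)=\hat\beta\,\mathbb E[\xi\xi^T\operatorname{sech}^2\phi]$ acts as a scalar on each of the three subspaces. It equals $\chi$ on $W$, $\theta$ on $V$, and $L\chi-(L-1)\theta>0$ on $e$. Since $\operatorname{sech}^2\phi$ is nonincreasing in $S^2$, we have $\mathbb E[\xi^1\xi^2\operatorname{sech}^2\phi]\le0$. Thus the eigenvalue on $e$ is at most $\chi$, and
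$$\chi\le\theta<\frac L{L-1}\,\chi.\tag{4}$$
The same facts hold at $\bar c_te$, with values $\chi_t,\theta_t$ that converge exponentially to $\chi,\theta$.

Let $\mathcal D$ be the space of matrices with rows in $V$ and zero column sums. We have $\|DT(X_*)\|=\theta$, and $DT(X_*)$ acts as $\theta$ on $\mathcal D$. So the mixture is linearly unstable exactly when $\theta>1$. In that case put
$$\alpha_c=1-\frac{\log\max(\chi,1)}{\log\theta},\qquad t_*=\Big\lfloor\frac{\log N}{2\log\theta}\Big\rfloor,$$
$$\mathcal U(\Gamma)=\lim_{n\to\infty}T^n(X_*+\theta^{-n}\Gamma),\qquad\Gamma\in\mathcal D.$$
The limit exists (Appendix B). It describes the low-load trajectories that leave the mixture, and involves only the first $L$ patterns.

**Theorem 1 (the threshold, at any field).** *Assume (2), $\theta>1$, and $K=N^{\alpha+o(1)}$ with $0\le\alpha<1$.*

*(a) Let $\alpha<\alpha_c$. There are random $\Gamma_N\in\mathcal D$ such that, for each fixed integer $j$,*
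$$\big|X(t_*+j)-\mathcal U\big(N^{-1/2}\theta^{\,t_*+j}\,\Gamma_N\big)\big|\to0\quad\text{in probability}.$$
*They converge in law to a nondegenerate centered Gaussian on $\mathcal D$, which does not depend on the load. Moreover, $\max_{t\le t_*+j}|P_Wm^a(t)|\to0$ in probability.*

*(b) Let $\alpha>\alpha_c$. There is a time*
$$t_1=\frac{\log(N/K)}{2\log\chi}+O(1),\qquad \frac{t_1}{t_*}\to\frac{1-\alpha}{1-\alpha_c}<1,$$
*such that the network is undecided up to $t_1$ and, w.h.p., $|P_Wm^a(t_1)|$ exceeds a positive constant in every layer.*

So the low-load description holds below $\alpha_c$ and fails above it. Without a field, this failure rules out fast disentanglement.

**Theorem 2 (lower bound on the time).** *Suppose that the hypotheses of Theorem 1(b) hold at $H=0$. There are $\epsilon,H_0,C>0$ with the following properties.*

*(a) At $H=0$ the network is undecided up to time $N^{\epsilon}$. W.h.p., for all $a$ and all $C\log N\le t\le N^\epsilon$,*
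$$\max_{\mu\le K}|m^a_\mu(t)|\le N^{-\epsilon},\qquad \big||m^a(t)|-r\big|\le N^{-\epsilon}.$$
*Here $r>0$ solves $\hat\beta\,\mathbb E\operatorname{sech}^2(\hat\beta rZ)=1$, with $Z$ standard normal.*

*(b) For each fixed $0<H\le H_0$, the network is undecided up to time $\epsilon H^{-1}\log N$.*

In the state described by (a), each layer has a macroscopic magnetization vector, spread so thinly that every coordinate vanishes. Even the overlaps with the components of the input have disappeared.

## 4 Disentangling spurious states at growing load

### 4.1 A trade-off between speed and load

Inequality (4) gives, for all parameters with $\theta>1$,
$$\alpha_c\log\theta<\log\frac L{L-1}<\frac1{L-1}.\tag{5}$$
Thus a strongly unstable mixture has a small exponent. The value $\alpha_c=1$ occurs exactly in the strip $\chi\le1<\theta$, where necessarily $\theta<L/(L-1)$.

**Corollary 3.** *Under the hypotheses of Theorem 1, with $H=0$, w.h.p. no magnetization exceeds $\frac12+o(1)$ in absolute value during the first $\frac{L-1}2\log K$ steps.*

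*Proof.* For $\alpha>\alpha_c$ use Theorem 2. For $\alpha\le\alpha_c$, Lemma A.2 keeps the network within $o(1)$ of the symmetric orbit for $(1-o(1))t_*$ steps. By (5), this exceeds $\frac{L-1}{2}\log K$. ∎

### 4.2 A three-layer network on both sides of the threshold

The next example shows that the exponent separates actual success from failure.

**Proposition 4.** *Let $L=3$, $\beta=4$, $\lambda=\frac14$ and $H=0$, so that $\theta\approx2.667$, $\chi\approx2.033$ and $\alpha_c\approx0.277$. There are $j$ and $p_0>0$ such that, for $\alpha<\alpha_c$ and large $N$,*
$$\mathbb P\big(m^a_a(t)>0.98\text{ for }a=1,2,3\text{ and all }t_*+j\le t\le N\big)\ge p_0 .$$
*For $\alpha_c<\alpha<1$, the network is undecided for polynomially many steps.*

*Proof.* The last claim is Theorem 2. For the first, note that $\hat\beta=5$ and $\kappa=3/5$. Consider the plane
$$5x^a_\mu=p+\tfrac w2(3\delta_{a\mu}-1)\quad(\mu\le3),\qquad x^a_\mu=0\quad(\mu>3).$$
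On it the argument of the hyperbolic tangent in $f$ is, up to sign, $3p$, $p-2w$ or $p+w$. The plane is invariant under $T$, which acts by
$$p'=\tfrac16\big[3\tanh3p+\tanh(p-2w)+2\tanh(p+w)\big],$$
$$w'=\tfrac53\big[\tanh(p+w)-\tanh(p-2w)\big]=\frac{10}3\,\frac{\sinh3w}{\cosh3w+\cosh(2p-w)}.$$
The mixture is the point $w=0$, $p\approx0.835$.

The region $0\le p\le1$, $w>0$ is invariant, because $2\tanh w\ge\tanh2w$. In it, replacing $|2p-w|$ by $\max(2,w)$ gives an increasing lower bound for $w'$. This bound is at least $1.6w$ for $w\le\frac12$, and exceeds $1,2,3$ at $w=\frac12,1,2$ respectively. So $w\ge3$ from some time on. Then $p'\ge\frac12\tanh3p+0.16$, which gives the successive lower bounds $0.16,\ 0.38,\ 0.56,\ 0.6,\ 0.6,\dots$

Every orbit in the region therefore enters the invariant rectangle $[0.6,1]\times[3,\frac{10}3]$. There $\|DT\|\le5\operatorname{sech}^2(1.8)<0.6$ on the whole $L\times K$ space. All these orbits converge to one fixed point $X^\dagger$, at which
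$$m^a_a=\tfrac14\big[\tanh3p-\tanh(p-2w)+2\tanh(p+w)\big]>0.985.$$
By Lemma A.1, a small ball around $X^\dagger$, of radius independent of $K$, w.h.p. traps the random dynamics up to time $N$.

Let $\Gamma_0=I_3-\frac13\mathbf 1\mathbf 1^T$. By (8) below, for small $s>0$ the point $\mathcal U(s\Gamma_0)$ lies in the invariant region. By (8), continuity and compactness, there are $j$ and a neighborhood $\mathcal O$ of $\Gamma_0$ such that $\mathcal U(\theta^js\Gamma)$ lies in the ball of half the radius for all $s\in[1/\theta,1]$ and $\Gamma\in\mathcal O$. The limiting Gaussian gives $\mathcal O$ positive mass, so Theorem 1(a) completes the proof. ∎

The trapping ball exists for every $\alpha<1$. Above the threshold the target is still stable and the input still unstable, so the usual stability criteria cannot detect the transition.

### 4.3 Checking against published simulations

Evaluating (3) numerically gives the following values.

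| $L$ | $\beta$ | $\lambda$ | $H$ | $\theta$ | $\chi$ | $\alpha_c$ | Run shown in [1], $K=50$ |
|---|---|---|---|---|---|---|---|
| 3 | 2 | 0.2 | 0.2 | 1.16 | 0.92 | 1 | disentangles (Sec. 4.4) |
| 5 | 4 | 0.11 | 0.1 | 1.05 | 0.88 | 1 | disentangles (App. F) |
| 3 | 3 | 0.2 | 0.2 | 0.71 | 0.54 | not defined | stays in the mixture (Sec. 4.4) |
| 3 | 2 | 0.2 | 0 | 2.19 | 1.92 | 0.16 | none |

Those runs use sequential updates, so this is only a consistency check. Both successful runs lie in the strip $\chi<1<\theta$, where the field stabilizes the idle patterns and leaves the component differences unstable. Switching off the field in the first row lowers the exponent from $1$ to about $0.16$.

## 5 Conclusions

For parallel updates, the low-load account of the escape from a mixture extends to all exponents below $\alpha_c$ and to none between $\alpha_c$ and $1$. The exponent depends continuously on the control parameters, although $K/N\to0$ on both sides of it. At zero field, crossing it replaces a logarithmic escape by at least polynomially many steps without retrieval.

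We have not determined the fate of the network after $N^\epsilon$ steps, nor its final state above $\alpha_c$ in a positive field. Loads with $\alpha=1$ and the higher-order couplings of [1, App. G] are also not covered. For sequential updates we expect the same results with $\log\theta,\log\chi$ replaced by $\theta-1,\chi-1$, but we have not proved this.

## A Concentration and the linear stage

We have $0\preceq D\Phi\preceq\hat\beta I$. Also, $D\Phi$ is Lipschitz in $(x,H)$ in operator norm, uniformly in $K$, because $\mathbb E[(v\cdot\xi)^2|x\cdot\xi|]\le\sqrt3\,|v|^2|x|$. Put
$$\eta=\sqrt{K/N}\,\log N,\qquad \omega_t=(\Phi_N-\Phi)(\bar c_te).$$

**Lemma A.1.** *W.h.p. the following hold.*

1. *$\|N^{-1}\sum_i\xi_i\xi_i^T\|\le2$. In particular, $|x^a(t)|\le3$ at all times.*
2. *$|\Phi_N(x)-\Phi(x)|+\|D\Phi_N(x)-D\Phi(x)\|\le\eta$ for all $|x|\le3$.*
3. *For all $t\le N$, every coordinate of $\zeta^a(t)$, of $\omega_t$ and of $x^a(0)-\bar c_0e$ is at most $N^{-1/2}(\log N)^{2/3}$ in absolute value.*

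*Consequently $|X(t+1)-T(X(t))|\le C\eta$ for $t\le N$.*

*Proof.* Fix $x$ and a unit vector $v$. The variables $(v\cdot\xi_i)f$, $(v\cdot\xi_i)^2(1-f^2)$ and $(v\cdot\xi_i)^2$ have bounded subexponential norms. By Bernstein's inequality, their averages deviate by a fixed multiple of $\eta$ with probability at most $2e^{-K\log^2N/C}$. They are $CK^{3/2}$-Lipschitz in $(x,v)$, and an $N^{-3}$-net has at most $e^{CK\log N}$ points. This proves 1 and 2. Item 3 follows from Hoeffding's inequality, conditionally on the past for $\zeta$, and a union bound. ∎

Let $\Delta(t)$ have rows $x^a(t)-\bar c_te$. Write $\Delta=z+y$, where $z$ has rows in $V$ and $y$ has rows in $V^\perp$. Define the linear approximation
$$\tilde z(0)=z(0),\qquad \tilde z(t+1)=G\,[\theta_t\tilde z(t)+P_V\omega_t+P_V\zeta(t)],$$
where $\omega_t$ is added to every row. Put $A_t=N^{-1/2}\theta^t\log N$ and $\chi_+=\max(\chi,1)$. Let $t^\circ=O(\log N)$ be the last time at which $\max(A_t,\eta\chi_+^t)\le(\log N)^{-5}$.

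By exponential convergence, products of consecutive $\theta_t$ or $\chi_t$ are within constant factors of the corresponding powers of $\theta$ or $\chi$. We use this without further mention.

**Lemma A.2.** *W.h.p., for all $t\le t^\circ$,*
$$|z(t)|\le A_t,\qquad |z(t)-\tilde z(t)|\le \frac{CA_t}{\log^2N},\qquad |y(t)|\le C\big[(t+1)\eta\chi_+^t+A_t^2\big].$$

*Proof.* Put $\ell=(\log N)^{-3}$. Let $\mathcal A_t$ be the event that item 1 of Lemma A.1 holds and that $|z(s)|\le A_s$ and $|y(s)|\le\ell$ for all $s\le t$. Put $v^a=x^a-z^a$ and
$$q^a(t)=\frac1N\sum_id_i\,P_V\xi_i,\qquad d_i=f(\xi_i,v^a(t))-f(\xi_i,\bar c_te).$$
We claim that, for a large constant $R$,
$$\mathbb P\big(\mathcal A_t,\ |q^a(t)|>R\ell A_t\big)\le Ce^{-\log^2N}.\tag{6}$$

Let $\mathbb Q$ be the law of the process with the same patterns and initial state, but with spin means $f(\xi_i,v^a)$ in place of $f(\xi_i,x^a)$. Under $\mathbb Q$, the law of the spins depends on the patterns only through the sums $S_i$ and the idle entries. Condition on these data and on the spins. The $d_i$ are then fixed, while the vectors $P_V\xi_i$ are independent, bounded and centered. On $\mathcal A_t$ we have $\sum_id_i^2\le2\hat\beta^2N\ell^2$. Hoeffding's inequality therefore bounds the $\mathbb Q$-probability of the event in (6) by $C\exp(-R^2NA_t^2/C)$.

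For two spin laws with means $\tanh(u+\delta)$ and $\tanh u$, the second moment of the likelihood ratio under the latter is
$$\frac{\cosh(u+2\delta)\cosh u}{\cosh^2(u+\delta)}\le e^{\delta^2}.$$
Here $\delta=\hat\beta\,\xi_i\cdot z^a(s)$. When item 1 holds and $|z(s)|\le A_s$, these squares sum to at most $2\hat\beta^2NA_s^2$. Conditioning step by step, for trajectories up to time $t$,
$$\mathbb E_{\mathbb Q}\big[(d\mathbb P/d\mathbb Q)^2\,\mathbf 1_{\mathcal A_t}\big]\le\exp\Big(2\hat\beta^2N\sum_{s<t}A_s^2\Big)\le e^{CNA_t^2}.$$
Cauchy–Schwarz gives (6), since $NA_t^2\ge\log^2N$.

Now work on the event of Lemma A.1, outside the events (6) for $t\le t^\circ$. The conclusions hold at $t=0$. Suppose that $\mathcal A_t$ holds and $t<t^\circ$. For $s\le t$, Taylor expansion gives
$$|y(s+1)|\le(\chi_s+C\ell)|y(s)|+C(\eta+A_s^2).$$
Since $\chi_+<\theta^2$, this yields the stated bound on $y(t+1)$, which is $o(\ell)$.

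By symmetry, $P_V\Phi$ vanishes on $V^\perp$. Hence $P_V\Phi_N(v^a(s))=P_V\omega_s+q^a(s)$, and
$$P_V\Phi_N(x^a(s))=P_V\omega_s+q^a(s)+\theta_sz^a(s)+O(\ell A_s).$$
It follows that $|z-\tilde z|(s+1)\le\theta_s|z-\tilde z|(s)+C\ell A_s$, which gives the bound on $z-\tilde z$. Finally, item 3 gives $|\tilde z(t+1)|\le CA_{t+1}(\log N)^{-1/3}$. So $\mathcal A_{t+1}$ holds, and the induction closes. ∎

## B Below the threshold

We first construct $\mathcal U$. For each $R$ there is $C_R$ such that, if $X$ and $X'$ are within $R\theta^{-n}$ of $X_*$, then
$$|T^kX-T^kX'|\le C_R\,\theta^k|X-X'|\qquad(k\le n).\tag{7}$$
Indeed, $\|DT(X)\|\le\theta+C|X-X_*|$. By induction both orbits stay within $2R\theta^{k-n}$ of $X_*$ while this quantity is below a small constant. The corrections to the factor $\theta$ are then summable, and only boundedly many steps remain.

For $\Gamma\in\mathcal D$ we have $T(X_*+\theta^{-n-1}\Gamma)=X_*+\theta^{-n}\Gamma+O(\theta^{-2n}|\Gamma|^2)$. By (7), the sequence defining $\mathcal U$ converges locally uniformly. So $\mathcal U$ is continuous, and
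$$T\mathcal U(\Gamma)=\mathcal U(\theta\Gamma),\qquad \mathcal U(\Gamma)=X_*+\Gamma+O(|\Gamma|^2)\ \text{ as }\Gamma\to0.\tag{8}$$

*Proof of Theorem 1(a).* We have $\eta\chi_+^{t_*}=N^{(\alpha-\alpha_c)/2+o(1)}$, a negative power of $N$. Hence $a_N:=N^{-1/2}\theta^{t^\circ}$ is of order $(\log N)^{-6}$. Lemma A.2 gives
$$X(t^\circ)=X_*+\tilde z(t^\circ)+o(a_N).$$
The layer average of $\tilde z(t^\circ)$ has norm at most $N^{-1/2+o(1)}\max(1,(1-\kappa)\theta)^{t^\circ}=o(a_N)$.

Write the rest of $\tilde z(t^\circ)$ as $a_N\Gamma_N$. Since $z(0)$ and $\omega_t$ are the same in all layers,
$$\Gamma_N^a=\sum_{s<t^\circ}\Big(\theta^{-t^\circ}\prod_{s<k<t^\circ}\theta_k\Big)\sqrt N\,P_V\big(\zeta^a(s)-\bar\zeta(s)\big),$$
where the bar denotes the layer average. The weights are $O(\theta^{-s})$ and have positive limits. The random factors have bounded second moments, so the tail of the sum is uniformly small in $L^2$.

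For fixed $s$, given the past, the vectors $\sqrt NP_V\zeta^a(s)$ are independent over $a$. Each is a normalized sum of independent, bounded, centered terms, with covariance
$$\hat\beta^{-1}P_V\,D\Phi_N(x^a(s))\,P_V\to\hat\beta^{-1}\theta_sP_V\quad\text{in probability}.$$
Apply the central limit theorem successively in $s$. It shows that $\Gamma_N$ converges to a nondegenerate isotropic Gaussian on $\mathcal D$, whose variance does not involve $K$.

Only $O(\log\log N)$ steps separate $t^\circ$ from $t_*+j$. Replacing (1) by $T$ during them costs at most $\eta(\log N)^C=o(1)$. By (7) and the tightness of $\Gamma_N$, replacing $X(t^\circ)$ by $X_*+a_N\Gamma_N$ also costs $o(1)$ in probability, uniformly over these steps. The resulting orbit has no idle coordinates, and ends within $o(1)$ of $\mathcal U(N^{-1/2}\theta^{t_*+j}\Gamma_N)$. Before $t^\circ$, the idle coordinates are controlled by Lemma A.2. ∎

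## C A planar recursion

Above the threshold, the idle patterns act as a Gaussian field. For $c,s\in[0,1]$, put $\psi=\hat\beta(c|S|/\sqrt L+sZ)+\beta H$, with $Z$ an independent standard normal, and
$$\Psi(c,s)=\mathbb E\big[L^{-1/2}|S|\tanh\psi\big],\qquad \Lambda(c,s)=\hat\beta\,\mathbb E\operatorname{sech}^2\psi .$$
The relevant recursion is
$$c_{t+1}=(1-\kappa)\Psi(c_t,s_t),\qquad s_{t+1}=\Lambda(c_t,s_t)\,s_t.\tag{9}$$
For $u\ge0$ we have $0\le\tanh(u+v)+\tanh(u-v)\le2\tanh u$. Hence $0\le\Psi(c,s)\le\Psi(c,0)\le1$. Also $s\Lambda=\mathbb E[Z\tanh\psi]\le1$. So (9) preserves the unit square.

**Lemma C.1.** *Let $H=0$ and $\rho(c,s)=\Psi(c,s)/(c\Lambda(c,s))$. If $0<c\le c'$, then $\rho(c,s)\le\rho(c',0)$.*

*Proof. Step 1: a fourth-moment bound.* For $\tau\ge0$, let $p(k)\propto\mathbb P(S=k)e^{-\tau k^2}$ on the odd integers, with moments $\mu_2,\mu_4$. We show that
$$\mu_4\le3\mu_2^2.\tag{10}$$
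As a function of $k^2$, the slope of $\log p$ between $k$ and $k+2$ is
$$-\tau-\frac{1}{2(k+1)}\operatorname{artanh}\frac{k+1}{L+1}\qquad(1\le k\le L-2).$$
This decreases in $k$, so $\log p$ is concave in $k^2$.

Let $q(k)\propto e^{-\tau'k^2}$ be the law on the odd integers with the same second moment. By concavity, $\{p>q\}$ has the form $\{k_1^2\le k^2\le k_2^2\}$. Therefore
$$\sum_k(p(k)-q(k))(k^2-k_1^2)(k^2-k_2^2)\le0,$$
so $\mu_4$ is at most the fourth moment $\tilde\mu_4$ of $q$.

We now use the classical duplication of theta series. Take independent $k,k'$ with law $q$, and put $A=(k+k')/2$ and $B=(k-k')/2$. These integers have opposite parities. Given which one is even, they are independent, with second moments $v_0,v_1$ satisfying $v_0+v_1=\mu_2$. Thus
$$(\tilde\mu_4-\mu_2^2)/8=\mathbb E[A^2B^2]=v_0v_1\le\mu_2^2/4,$$
which proves (10).

*Step 2: Gaussian kernels.* Let $S^*$ be a sum of $L-1$ random signs and an independent uniform variable on $[-1,1]$. It is the zero-bias transform [10] of $S$, meaning that $\mathbb E[Sg(S)]=L\,\mathbb Eg'(S^*)$. We claim that
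$$R(\tau)=\mathbb Ee^{-\tau (S^*)^2}\big/\,\mathbb Ee^{-\tau S^2}$$
is nondecreasing. Taking $g(x)=xe^{-\tau x^2}$ gives
$$2\tau R'=\mu_2RJ,\qquad J:=\frac1{LR}-\frac1{\mu_2}+2\tau.$$
We have $J(0)=0$. Since $\mu_2'=\mu_2^2-\mu_4$,
$$J'=-\frac{R'}{LR^2}+3-\frac{\mu_4}{\mu_2^2}.$$
Wherever $J<0$ we have $R'<0$, and then $J'>0$ by (10). So $J$ never becomes negative, and $R'\ge0$.

*Step 3: mixtures of Gaussian kernels.* Put $F(x)=\mathbb E\tanh\hat\beta(x+sZ)$. The zero-bias identity gives
$$\rho(c,s)=\mathbb EF'(cS^*/\sqrt L)\big/\,\mathbb EF'(cS/\sqrt L).$$
The density $\frac12\hat\beta\operatorname{sech}^2(\hat\beta x)$ has characteristic function $\prod_{n\ge1}(1+k^2/(4\hat\beta^2n^2))^{-1}$. It is therefore a centered normal density with random variance $\mathcal V=\sum_nE_n/(2\hat\beta^2n^2)$, where the $E_n$ are independent standard exponentials [11].

Hence $\rho(c,s)$ is an average of the nonincreasing function $v\mapsto R(1/(2v))$. The average is over the law of $v_{c,s}=L(\mathcal V+s^2)/c^2$, reweighted by $v^{-1/2}\,\mathbb Ee^{-S^2/(2v)}$.

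The likelihood-ratio order is preserved under sums of independent variables with log-concave densities [12, Thm. 1.C.9]. Truncate the series for $\mathcal V$, and add the shift to its first term. Term by term, and hence in total, $v_{c,s}$ dominates $v_{c',0}$ in this order. A common reweighting preserves the order, and the order implies stochastic domination. This proves the inequality for the truncated series. Dominated convergence, with bound $CE_1^{-1/2}$, removes the truncation. ∎

**Lemma C.2.** *Let $H=0$ and $\chi>1$. Then $(0,r)$ is a linearly attracting fixed point of (9), and its basin contains $[0,c_*]\times(0,1]$.*

*Proof.* The function $\Lambda(0,s)$ decreases strictly from $\hat\beta\ge\chi>1$ to zero as $s\to\infty$, so $r$ is well defined. The function $s\Lambda(0,s)=\mathbb E[Z\tanh\hat\beta sZ]$ has positive derivative. The Jacobian of (9) at $(0,r)$ is diagonal, with entries $1-\kappa$ and $1+r\,\partial_s\Lambda(0,r)$, both in $(0,1)$.

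The condition $c\le c_*$ is preserved. If $c_*=0$, then $c_t\equiv0$. Otherwise $(1-\kappa)\rho(c_*,0)=1/\chi$, and Lemma C.1 gives
$$\frac{c_{t+1}}{s_{t+1}}\le\frac1\chi\,\frac{c_t}{s_t}.$$
In both cases $c_t\to0$. Since $\Lambda>1$ near the origin, $s_t$ stays bounded away from zero. Its lower and upper limits are then positive fixed points of the increasing map $s\mapsto s\Lambda(0,s)$, so both equal $r$. ∎

## D Above the threshold

We first connect $\Phi$ to the planar recursion.

**Lemma D.1.** *Let $u\in W$ satisfy $\big||u|-1\big|+\max_\mu|u_\mu|\le\varepsilon\le1$. For $c,s\in[0,1]$,*
$$|\Phi(ce+su)-\Psi(c,s)e-\Lambda(c,s)su|\le C\varepsilon s.$$
*If $H=0$ and $\hat\beta>1$, then also $\|D\Phi(ru)\|\le1+C\varepsilon$.*

*Proof.* For $F$ with three bounded derivatives, Lindeberg's replacement argument gives $|\mathbb EF(su\cdot\xi)-\mathbb EF(sZ)|\le C\varepsilon s$. Applied conditionally on $S$, this handles the component along $e$. The component in $V$ vanishes by symmetry. For $\mu>L$, averaging over $\xi^\mu$ first gives $\Phi_\mu=su_\mu(\Lambda(c,s)+O(\varepsilon))$.

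For the second claim take $F(x)=\tanh\hat\beta x$. The diagonal entries of $D\Phi(ru)$ are $1+O(\varepsilon)$. Averaging over two signs shows that the off-diagonal entries are $r^2u_\mu u_\nu(\mathbb EF'''(rZ)+O(\varepsilon))$. So, in operator norm,
$$D\Phi(ru)=I+r^2\,\mathbb EF'''(rZ)\,uu^T+O(\varepsilon).$$
Finally, $r\,\mathbb EF'''(rZ)=\partial_s\Lambda(0,r)<0$ and $D\Phi\succeq0$. ∎

*Proof of Theorem 1(b).* Since $\alpha_c<\alpha<1$, we have $\chi>1$ and $\alpha>0$. Put
$$\nu=\sqrt{K/N},\qquad \bar t=\frac{\log(1/\nu)}{\log\chi},\qquad \delta=\frac{\alpha-\alpha_c}{2(1-\alpha_c)}>0.$$
The ratio $A_t/(\nu\chi^t)$ is nondecreasing and equals $N^{-\delta+o(1)}$ at $\bar t$. Thus $t^\circ=\bar t-O(\log\log N)$, and Lemma A.2 gives, for $t\le t^\circ$,
$$|z(t)|\le N^{-\delta+o(1)}\nu\chi^t,\qquad |\Delta(t)|\le N^{o(1)}\nu\chi^t.\tag{11}$$
After $t^\circ$ we use $|z(t+1)|\le\hat\beta|z(t)|+C\eta$, which holds because $P_V\Phi$ vanishes on $V^\perp$. Hence
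$$|z(t)|\le N^{-\epsilon}\nu\chi^t\qquad(t\le\bar t+O(1)).\tag{12}$$
Here and below, $\epsilon>0$ may decrease from line to line. It depends only on $\alpha,\delta,\chi,\kappa$, and can be chosen locally uniformly in them.

*Step 1: the noise selects spread-out directions.* Let $t_0=\lfloor\bar t/4\rfloor$, so that $\nu\chi^{t_0}\asymp\nu^{3/4}$. By Lemma A.1,
$$\Delta(t+1)=G\big[D\Phi(\bar c_te)\Delta(t)+\omega_t+\zeta(t)\big]+O\big(\eta|\Delta(t)|+|\Delta(t)|^2\big).$$
Project on $V^\perp$ and iterate up to $t_0$. Relative to $\nu\chi^{t_0}$, and up to factors $N^{o(1)}$, three contributions are small:

- the remainders give at most $\nu^{3/4}$, by (11);
- the linear part along $e$ gives at most $K^{-1/2}$;
- the layer average of the linear part in $W$ gives at most $\max(1/\chi,1-\kappa)^{t_0}$.

What remains is
$$U^a=\sum_{t<t_0}\pi_t\,P_W\big(\zeta^a(t)-\bar\zeta(t)\big),\qquad \pi_t=\prod_{t<k<t_0}\chi_k .$$
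Its coordinates are at most $N^{-1/2+o(1)}\chi^{t_0}$.

To compute its norm, fix patterns satisfying items 1 and 2 of Lemma A.1. The conditional mean of $|P_W\zeta^a(t)|^2$ is
$$\frac{K-L}{N\hat\beta}\big(\chi_t+O(\eta+|\Delta(t)|)\big).$$
This variable is a quadratic form in independent, bounded, centered variables. Its matrix has rank at most $K$ and norm at most $2/N$, so its conditional variance is $O(K/N^2)$. Inner products of distinct vectors $P_W\zeta^a(t)$ have mean zero and second moment at most $2K/N^2$. By Chebyshev's inequality, w.h.p. all these $O(\log^2N)$ fluctuations are at most $\nu^2K^{-1/4}$.

Therefore $|U^a|=s_{t_0}(1+O(N^{-\epsilon}))$, where
$$s_{t_0}^2:=\Big(1-\frac1L\Big)\frac{K-L}{N\hat\beta}\sum_{t<t_0}\pi_t^2\chi_t\asymp\nu^2\chi^{2t_0}.$$
The vectors $u^a=U^a/s_{t_0}$ sum to zero and satisfy the hypothesis of Lemma D.1 with $\varepsilon=N^{-\epsilon}$. Moreover,
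$$|x^a(t_0)-\bar c_{t_0}e-s_{t_0}u^a|\le N^{-\epsilon}s_{t_0}.\tag{13}$$

*Step 2: the reference orbit.* Run (9) from $(c_{t_0},s_{t_0})$, with $c_{t_0}=\bar c_{t_0}$. Then $0\le c_t\le\bar c_t$. Let $t_1$ be the first time at which $s_t\ge s_*$, for a small constant $s_*>0$.

Near $c_*$ the symmetric map has slope less than one, so
$$\bar c_{t+1}-c_{t+1}\le\bar c_t-c_t+Cs_t^2.$$
By induction, for $t_0\le t<t_1$,
$$\bar c_t-c_t\le Cs_t^2,\qquad s_{t+1}/s_t=\chi_t+O(s_t^2)\ge\sqrt\chi.$$
Hence $\sum_{t\le t_1}s_t\le C$, $s_t\asymp\nu\chi^t$ and $t_1=\bar t+O(1)$.

*Step 3: the network follows this orbit.* Let $Y_t$ have rows $c_te+s_tu^a$. Since $\sum_au^a=0$, Lemma D.1 gives
$$|T(Y_t)-Y_{t+1}|\le CN^{-\epsilon}s_t.\tag{14}$$
Let $E_t$ be the norm of the $V^\perp$ part of $X(t)-Y_t$. On $V^\perp$, the matrix $D\Phi(\bar c_te)$ has norm $\chi_t$. So, while $E_t\le s_t$ and $t<t_1$,
$$E_{t+1}\le(\chi_t+Cs_t)E_t+C\big(|z(t)|+\eta+N^{-\epsilon}s_t\big).$$
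By (12) and $s_t\ge s_{t_0}$, the last term is at most $CN^{-\epsilon}s_t$. Therefore
$$\frac{E_{t+1}}{s_{t+1}}\le(1+Cs_t)\frac{E_t}{s_t}+CN^{-\epsilon}.$$
With (13), this gives $E_t\le CN^{-\epsilon}s_t\log N$ up to $t_1$. After decreasing $\epsilon$, we obtain $|X(t)-Y_t|\le N^{-\epsilon}$ for $t_0\le t\le t_1$. Earlier times are covered by (11). So the network is undecided up to $t_1$, and $|P_Wm^a(t_1)|\ge s_*-o(1)$. ∎

*Proof of Theorem 2.* By (2) at $H=0$, the quantities $c_*,\chi,\theta,\alpha_c$ are continuous at $H=0$. The preceding proof thus applies to all small $H\ge0$, with common values of $\epsilon$ and $s_*$. It gives $c_{t_1}\le c_*+o(1)$ and $s_*\le s_{t_1}\le1$.

By Lemma C.2, at $H=0$ a neighborhood of the compact set $[0,c_*]\times[s_*,1]$ is carried in boundedly many steps into a ball around $(0,r)$ on which (9) contracts. The field changes the map by $O(H)$. So, for small $H$ and large $N$,
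$$b_t:=c_t+|s_t-r|\le Ce^{-(t-t_1)/C}+CH\qquad(t\ge t_1).$$

Let $D_t=|X(t)-Y_t|$. Combine (14), Lemma A.1, the second part of Lemma D.1 and the Lipschitz continuity of $D\Phi$. For $t_1\le t\le N$ they give
$$D_{t+1}\le\big(1+C(b_t+H+N^{-\epsilon}+D_t)\big)D_t+CN^{-\epsilon}.$$
As long as $t\le N^{\epsilon/3}$ and all earlier $D$ are at most $N^{-\epsilon/3}$, this implies
$$D_t\le Ct\,N^{-\epsilon}e^{CHt},$$
with $C$ independent of $H$.

For $H=0$ the induction closes up to time $N^{\epsilon/3}$. For fixed small $H>0$ it closes up to time $\epsilon\log N/(4CH)$. The rows of $Y_t$ have no component in $V$, and their idle coordinates are at most $N^{-\epsilon}$. So the network is undecided throughout.

Finally, at $H=0$ we have $b_t\le N^{-\epsilon}$ once $t\ge C'\log N$. Then $m^a(t)=ru^a+O(N^{-\epsilon/3})$, which gives the remaining claims after renaming $\epsilon$. ∎
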